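# Exact Weighted Sobolev Approximation Rates for Shallow Neural Networks on $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact order at which shallow neural networks approximate smooth functions in the weighted Sobolev spaces $W^{\ell,p}(\omega)$ on the whole space, for all $1\le p<\infty$ and radial weights of polynomial type. If $\omega^p$ is not integrable over hyperplanes, no nonzero function can be approximated. If it is, then under a mild regularity condition on $\omega$, every nonzero Schwartz function has the same order of approximation, given by an explicit tail integral of the weight. The lower bound holds for every nonzero spectral Barron function, with unrestricted parameters, even if each neuron has its own activation function. For $p\ge2$, the order is always better than $N^{-1/2}$, and for polynomial weights it is attained on spectral Barron spaces with decay. For $p<2$ and $d\ge3$, there are two further regimes, separated by a critical line with a sharp logarithmic factor.

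## 1. Introduction

Neural networks are widely used as trial spaces in scientific computing, and many of the problems treated in this way are posed on all of $\mathbb R^d$. The supporting approximation theory mostly concerns bounded domains. It starts with Barron (1993), who showed that a Fourier moment condition gives the rate $N^{-1/2}$ with $N$ neurons in every dimension. This was later extended to general activations and Sobolev norms (Siegel and Xu, 2020) and to higher rates (Siegel and Xu, 2024; Siegel, 2023).

The whole space is different because a neuron is constant along hyperplanes. For the usual activations, no nonzero shallow network belongs to $L^p(\mathbb R^d)$ when $d\ge2$ and $p<\infty$ (Wang and Qu, 2019), although functions vanishing at infinity can be approximated uniformly (van Nuland, 2024). An integral error measure therefore needs a weight.

Abdeljawad and Dittrich (2024) proved the rate $N^{-1/2}$ for spectral Barron functions in $W^{\ell,p}(\langle\cdot\rangle^{-u})$, provided that $2\le p<\infty$ and $u>d/p+1$. They also treated singular Muckenhoupt weights on bounded domains. Related weighted density theorems and dimension-independent rates are due to Neufeld and Schmocker (2024). These results give sufficient conditions and upper bounds. They leave open which weights permit approximation and how the weight determines the true rate.

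The known lower bounds do not answer these questions. Those of Maiorov (1999) and Siegel and Xu (2024) concern the worst function in a class on a bounded domain. Mao and Xu (2025) prove a saturation theorem for individual functions on the sphere, but require quasi-uniform inner parameters. We show that on the whole space saturation occurs without any restriction on the network, and we compute its order.

### 1.1 Contributions and Discussion

Throughout, $d\ge2$, $\ell\in\mathbb N_0$, $1\le p<\infty$ and $\langle x\rangle=1+|x|$. For real-valued $f$ we set

$$\|f\|_{W^{\ell,p}(\omega)}^p=\sum_{|\beta|\le\ell}\|\omega\,\partial^\beta f\|_{L^p(\mathbb R^d)}^p .$$

Let $E_N^\varrho(f)$ be the distance in this norm from $f$ to the networks $\sum_{j=1}^Nc_j\varrho(w_j\cdot x+b_j)$ with continuous activation $\varrho$. Let $E_N(f)\le E_N^\varrho(f)$ be the distance to the *ridge sums* $\sum_{j=1}^Ng_j(w_j\cdot x)$, where $w_j\neq0$ and $g_j\in L^1_{\rm loc}(\mathbb R)$ are arbitrary.

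A positive radial weight $\omega(x)=\omega(|x|)$ is of *polynomial type* if it is bounded away from zero and $p$-integrable on the unit ball, and if, for some real $\lambda\le\Lambda$,

$$(r/s)^{\Lambda}\lesssim \omega(s)^p/\omega(r)^p\lesssim (r/s)^{\lambda}\qquad(1\le r\le s).\tag{1}$$

We call it *admissible* if in addition

$$\int_1^\infty\omega(r)^p\,r^{d-2}\,dr<\infty\tag{2}$$

and $\lambda>\lambda_p$, where $\lambda_p=0$ for $p\ge2$ and $\lambda_p=d-p$ for $p<2$. For power weights, the last requirement follows from (2). Define

$$\mu_N(r)=r^{d-1}N^{1-p}\max\{1,N/r\}^{\kappa},\qquad \kappa=\begin{cases}p/2-1,&p\ge2,\\ p-2,&p<2,\end{cases}$$

$$\mathcal E_N=\Big(\int_{N^{1/(d-1)}}^\infty\mu_N(r)\,\omega(r)^p\,\frac{dr}{r}\Big)^{1/p}.\tag{3}$$

**Theorem 1 (Exact Order).** *Let $\omega$ be of polynomial type.*

*(i) If (2) fails, then zero is the only ridge sum in $L^p(\omega)$.*

*(ii) If $\omega$ is admissible and $f\ne0$ has $\hat f\in L^1+L^2$, then $E_N(f)\ge c_f\,\mathcal E_N$ for all $N\ge1$, with $c_f>0$.*

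*(iii) If $\omega$ is admissible, $f\in\mathscr S(\mathbb R^d)$ and $\varrho$ has sufficiently high order (Definition 6), then $E^\varrho_N(f)\le C_f\,\mathcal E_N$ for all $N\ge1$.*

*In the setting of (iii), every nonzero Schwartz function therefore satisfies*

$$E_N(f)\asymp E_N^\varrho(f)\asymp\mathcal E_N .$$

Part (iii) covers the logistic function, $\tanh$, the Gaussian, softplus, GELU and SiLU. It also covers ReLU powers and B-splines of sufficiently high degree. The order depends neither on the target, nor on the activation, nor on $\ell$.

Formula (3) describes where the error of an optimal network lies. It is negligible well inside the radius $N^{1/(d-1)}$. Beyond that radius, the integral of its $p$-th power over a shell $|x|\approx r$ is governed by $\mu_N(r)$. Evaluating (3) for power weights gives the following.

**Corollary 2 (Polynomial Weights).** *Let $\omega=\langle\cdot\rangle^{-u}$ and $a=u-d/p$. If $a\le-1/p$, no nonzero function in $W^{\ell,p}(\omega)$ is a limit of ridge sums. Otherwise, for $d\ge3$ and $N\geq 2$,*

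$$\mathcal E_N\asymp\begin{cases}
N^{-\frac12-\frac{a+1/2}{d-1}},&p\ge2,\\[3pt]
N^{-\frac1p-\frac{a+1-1/p}{d-1}},&p<2,\ \ a>\frac1p-1,\\[3pt]
N^{-\frac1p}(\log N)^{\frac1p},&p<2,\ \ a=\frac1p-1,\\[3pt]
N^{-1-a},&p<2,\ \ a<\frac1p-1.
\end{cases}$$

*For $d=2$, the order is $N^{-1-a}$ in all four cases.*

For $p\ge2$, Theorem 1 gives a dichotomy: either nothing can be approximated, or the error is $o(N^{-1/2})$. For polynomial weights, the dividing line is $u=(d-1)/p$, so the weight need not be $p$-integrable. In particular, the singular weights $|x|^{-u}$ with $d-1<up<d$ are admissible and have the same orders. Their $p$-th powers are Muckenhoupt weights, so the two settings of Abdeljawad and Dittrich (2024) can be combined in this window. Conversely, for fixed $a$ the exponent tends to $1/2$ as $d\to\infty$, and no additional smoothness of the target improves it.

For $p<2$, Maurey's sampling argument gives only the exponent $1-1/p$. The true exponent approaches this value at the threshold $a=-1/p$, and it exceeds $1/p$ whenever $a>0$.

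Our second result replaces the Schwartz class by a spectral Barron space with decay. Let

$$\|f\|_{\mathcal B_s}=\int\langle\xi\rangle^s|\hat f(\xi)|\,d\xi,\qquad \|f\|_{\mathcal B_{s,v}}=\sum_{|\gamma|\le v}\|x^\gamma f\|_{\mathcal B_s}.$$

**Theorem 3 (Spectral Barron Functions).** *Let $2\le p<\infty$, $\omega=\langle\cdot\rangle^{-u}$ and $a=u-d/p>-1/p$. Put*

$$\alpha=\frac12+\frac{a+1/2}{d-1},\qquad k=\ell+\lfloor a\rfloor+2.$$

*Let $s>k+\alpha$, let $v>1+\alpha$ be an integer, and let $\varrho$ have order $(k,\sigma)$ for some $\sigma>\alpha$. Then every nonzero $f\in\mathcal B_{s,v}$ satisfies*

$$c_f\,N^{-\alpha}\le E_N(f)\le E_N^\varrho(f)\le C\,N^{-\alpha}\|f\|_{\mathcal B_{s,v}} .$$

Since $\alpha\le a+1$, the parameters $s,v,\sigma$ can be chosen independently of $d$. For $\ell=0$ and $d-1<up<d$, the theorem applies to the plain ReLU with $s=v=2$. Unlike the upper bound of Abdeljawad and Dittrich, ours require decay of $f$. We do not track the dependence of the constants on $d$.

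The proofs use several known ideas.

- **Lower bounds.** That the spectrum of a ridge sum lies on few lines was exploited by Eldan and Shamir (2016). We need a sharp version at every spatial scale. For $p<2$ we use tubes of all aspect ratios, in the spirit of Roth (1954), and average over their orientation.
- **Upper bounds for smooth targets.** For $p\ge2$ we use stratified sampling with polynomial correction (Bakhvalov, 1959), which Siegel and Xu (2024) applied to networks. For $p<2$ we use lattices, whose small $L^1$ half-space discrepancy was found by Beck and Chen (1993) and Chen and Travaglini (2011).
- **Barron targets.** Theorem 3 builds on the discrepancy method of Matoušek (1995), Ma et al. (2022) and Siegel (2023). Our expansion of the target is of ridgelet type (Candès, 1999).

## 2. Preliminaries

We write $n=d-1$ and $x=(x_1,x')\in\mathbb R\times\mathbb R^n$, and $B_r$ is the centered ball of radius $r$ in $\mathbb R^d$. The Fourier transform is normalized by $f(x)=\int\hat f(\xi)e^{ix\cdot\xi}d\xi$. Sums over $r$ always run over $r\in\{1,2,4,\dots\}$. Implied constants never depend on widths, radii or the parameters of a ridge sum.

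### 2.1 Properties of the Rate

**Lemma 4.** *Let $\omega$ be admissible. Then $\mathcal E_N$ is finite and non-increasing in $N$. There are $\alpha_0,K_0>0$ such that, with $R=N^{1/n}$, for each fixed $K\ge K_0$ and $C_0\ge1$,*

$$\mathcal E_M\lesssim (N/M)^{\alpha_0}\,\mathcal E_N\qquad(1\le M\le2N),\tag{4}$$

$$R^{-K}+\sum_r\mu_N(r)\omega(r)^p\min\{1,r/R\}^K\ \lesssim\ \mathcal E_N^p\ \lesssim\sum_{r\ge C_0R}\mu_N(r)\omega(r)^p.\tag{5}$$

*Proof.* Finiteness follows from (2). The function $\mu_N(r)$ is continuous and piecewise a power in each variable. Its exponents in $N$ lie in $[-p,0]$, which gives monotonicity, and its exponents in $r$ lie in $[-p,d]$. By (1), $h(r)=\mu_N(r)\omega(r)^p$ therefore satisfies

$$(r/s)^{\Lambda+p}\lesssim h(s)/h(r)\lesssim(s/r)^{d}\qquad(1\le r\le s).$$

Thus (3) is comparable to its dyadic sum, and moving the lower limit to $C_0R$ changes it by a bounded factor. Moreover, $h(r)\lesssim(R/r)^{\Lambda+p}\mathcal E_N^p$ for $1\le r\le R$, and $h(1)\gtrsim R^{-np}$. This gives (5). Together with $\mu_M\le(N/M)^p\mu_N$ for $M\le N$, it also gives (4). ∎

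### 2.2 Ridge Sums and Activation Functions

**Lemma 5.** *If a ridge sum $F=\sum_jg_j(w_j\cdot x)$ is tempered, then $\operatorname{supp}\hat F\subset\bigcup_j\mathbb Rw_j$.*

*Proof.* For $\xi_0$ outside these lines, choose $v_j\perp w_j$ with $v_j\cdot\xi_0\ne0$. Then $\prod_j(v_j\cdot\nabla)F=0$, so $\prod_j(v_j\cdot\xi)\,\hat F=0$. Hence $\hat F$ vanishes near $\xi_0$. ∎

Fix a Meyer wavelet $\varphi$ (Meyer, 1992). It is a real Schwartz function, $\hat\varphi$ has compact support not containing $0$, and $\{2^{j/2}\varphi(2^j\cdot-z)\}_{j,z\in\mathbb Z}$ is an orthonormal basis of $L^2(\mathbb R)$.

**Definition 6.** An activation $\varrho$ has *order* $(k,\sigma)$ if univariate $\varrho$-networks with $m$ neurons approximate $\varphi$ in $W^{k,1}(\mathbb R)$ with error $O(m^{-\sigma})$.

**Lemma 7.** *(i) If some univariate $\varrho$-network $\psi$ is a nonzero Schwartz function, then $\varrho$ has every order.*

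*(ii) For $q\ge k\ge1$, both $t_+^q$ and the cardinal B-spline of degree $q$ have order $(k,\sigma)$ for all $\sigma<q+1-k$.*

*Proof.* (i) There is an open interval $J\subset(0,\infty)$ with $\hat\psi\ne0$ on $J\cup-J$. After a finite even partition of unity in frequency and a dilation, it suffices to approximate a real Schwartz function with compact spectrum in $J\cup-J$. Such a function equals $\int h(b)\psi(\cdot-b)\,db$ with $h\in\mathscr S(\mathbb R)$.

The integrand is a Schwartz function of $b$ with values in $W^{k,1}$. By Poisson summation, the Riemann sum with step $\varepsilon$, truncated to $|b|\le1/\varepsilon$, has error $O(\varepsilon^L)$ for every $L$. It has $O(\varepsilon^{-2})$ terms.

(ii) Cut $\varphi$ off smoothly to $|t|\le m^\varepsilon$, and apply a spline quasi-interpolant of degree $q$ with step $m^{\varepsilon-1}$. The $W^{k,1}$ error is $O(m^{-(1-\varepsilon)(q+1-k)})$ (DeVore and Lorentz, 1993). The result is a combination of $O(m)$ B-splines, and hence of $O(m)$ truncated powers. ∎

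For the smooth activations listed after Theorem 1, the second difference $\varrho(t+1)-2\varrho(t)+\varrho(t-1)$ serves as $\psi$.

### 2.3 Sampling and Discrepancy

We use four published results.

**(R)** (Rosenthal, 1970.) For $p\ge2$ and independent centered random variables $Z_j$,
$$\mathbb E\Big|\sum Z_j\Big|^p\le C_p\Big[\Big(\sum\mathbb E|Z_j|^2\Big)^{p/2}+\sum\mathbb E|Z_j|^p\Big].$$

**(LM)** (Lovett and Meka, 2015, Theorem 4, with tolerance tending to zero.) Let finitely many $v_j\in\mathbb R^m$ and $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le m/16$. Then some $\epsilon\in[-1,1]^m$ has at least $m/2$ entries $\pm1$ and satisfies $|\epsilon\cdot v_j|\le c_j|v_j|$ for all $j$.

**(H)** (Haussler, 1995; Matoušek, 1999, Section 5.3.) Consider subsets cut out by half-spaces from $m$ points in $\mathbb R^n$. If their pairwise symmetric differences have more than $\delta$ elements, where $0<\delta\le m$, then there are at most $C_n(m/\delta)^n$ of them.

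**(J)** (Jackson's inequality; DeVore and Lorentz, 1993, Chapter 7.) For an interval $I$, $h\in W^{K,1}(I)$ and $D>K$, some polynomial $P$ of degree at most $D$ satisfies $\|h-P\|_{L^1(I)}\le C_K(|I|/D)^K\|h^{(K)}\|_{L^1(I)}$.

## 3. Lower Bounds for Ridge Sums

We first treat the weights that permit no approximation.

*Proof of Theorem 1(i).* Put $\omega_1(x)=\omega(\langle x\rangle)\lesssim\omega(x)$. By (1), convolution with a test function is bounded on $L^p(\omega_1)$, and it preserves ridge sums. It therefore suffices to consider $F=\sum_{j=1}^Ng_j(w_j\cdot x)$ with smooth $g_j$, pairwise non-parallel $w_j$, and all derivatives of $F$ in $L^p(\omega_1)$.

For $j\ge2$ choose $v_j\perp w_j$ with $v_j\cdot w_1=1$. Then

$$g_1^{(N-1)}(w_1\cdot x)=\prod_{j\ge2}(v_j\cdot\nabla)F\in L^p(\omega_1).$$

Since (2) fails, $\omega_1^p$ has infinite integral over every hyperplane, so $g_1^{(N-1)}=0$. The same holds for each $g_j$, and $F$ is a polynomial. A nonzero polynomial is bounded away from zero on the far part of some open cone, where $\omega_1^p$ is not integrable. Hence $F=0$. ∎

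For the rest of this section, $\omega$ is admissible and $f$ is as in Theorem 1(ii). It suffices to take $\ell=0$. After a rotation, we can fix

$$\chi\in C_c^\infty(\{|\xi'|<\xi_1\})\qquad\text{with}\qquad\int\hat f\chi=1.$$

Let $\Gamma=\{x:|x_1|\le2|x'|\}$. Given $1\le r_\perp\le r$ and a unit vector $y\in\mathbb R^n$, let $x_\perp$ be the component of $x'$ orthogonal to $y$, and set

$$V=\frac{N}{r\,r_\perp^{\,n-1}},\qquad W(x)=1+\frac{|x|}{r}+\frac{|x_\perp|}{r_\perp}.$$

**Lemma 8 (Test Functions).** *For any $N$ or fewer points of $\mathbb R^n$ there is a smooth $\zeta:\mathbb R^n\to[0,1]$, equal to $1$ near these points and with $|\operatorname{supp}\zeta|\lesssim V$, such that*

$$\phi(x)=\int\chi(\xi)\,\zeta(\xi'/\xi_1)\,e^{-ix\cdot\xi}\,d\xi$$

*satisfies, for each fixed $K$,*

$$\|W^K\phi\|_2^2\lesssim V,\qquad\|W^K\phi\|_1\lesssim Vr^n,\qquad W^K|\phi|\lesssim\langle x\rangle^{-1},\tag{6}$$

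*and $|\phi(x)|\lesssim\langle x\rangle^{-K}$ outside $\Gamma$.*

*Proof.* Let $L$ be the linear map that multiplies by $r$ along $y$ and by $r_\perp$ on $y^\perp$. Take the union of the balls of radius $3$ around the images of the given points under $L$. Mollify its indicator at scale $1$, and compose with $L$. This defines $\zeta$, whose support $S$ has measure $O(V)$. A derivative of $\zeta$ in $i$ arbitrary unit directions and $j$ unit directions orthogonal to $y$ is $O(r^ir_\perp^j)$.

Consider the more general function $\tilde\phi$ obtained by replacing $\zeta$ with any $h$ satisfying $|h|\lesssim\mathbf 1_S$, and $\chi$ with any $\tilde\chi$ from a bounded set of test functions supported in $\operatorname{supp}\chi$. Plancherel's theorem gives $\|\tilde\phi\|_2^2\lesssim V$. Substituting $\xi=\tau(1,\theta)$ and integrating by parts in $\tau$ gives, for every $K'$,

$$|\tilde\phi(x)|\lesssim\int_{S\cap\{|\theta|<1\}}\langle x_1+\theta\cdot x'\rangle^{-K'}d\theta .$$

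Outside $\Gamma$ this is $O(\langle x\rangle^{-K'})$. On $\Gamma$, integration in the direction of $x'$ bounds it by $O(\langle x\rangle^{-1})$. Integrating first in $x_1$ also gives $\int|\tilde\phi|\langle x'/r\rangle^{-d}dx\lesssim Vr^n$.

Multiplication of $\phi$ by a coordinate of $x/r$ or of $x_\perp/r_\perp$ corresponds to a normalized derivative in $\xi$. By the chain rule and the bounds on $\zeta$, any monomial in these coordinates times $\phi$ is a finite sum of functions $\tilde\phi$. Since $W^K$ is dominated by a finite sum of absolute values of such monomials, the three estimates hold for $W^K\phi$. For the $L^1$ bound in (6), use $K+d$ in place of $K$ and $W\ge\langle x'/r\rangle$. ∎

**Lemma 9 (Duality).** *There are $\varepsilon_0>0$ and $C_0\ge1$ with the following property. Let $F$ be a ridge sum with $N$ terms, and suppose that $\Delta=F-f$ satisfies $\|\omega\Delta\|_p\le\varepsilon_0$. If $V\le C_0^{-n}$, then some $\phi$ satisfying (6) has*

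$$\int_\Gamma|\Delta|\,|\phi|\,dx\gtrsim1.\tag{7}$$

*Proof.* By (1), $\int|\Delta|\langle x\rangle^{-K}\lesssim\varepsilon_0$ for large $K$. In particular, $F$ is tempered. Apply Lemma 8 to the points $w_j'/w_{j,1}$ with $w_{j,1}\ne0$, and abbreviate $\zeta(\xi'/\xi_1)$ to $\zeta$. Lemma 5 gives $\langle\hat F,\chi\zeta\rangle=\langle\hat F,\chi\rangle$. Hence

$$(2\pi)^{-d}\int\Delta\phi=\langle\hat\Delta,\chi\zeta\rangle=1+\langle\hat\Delta,\chi\rangle-\int\hat f\chi\zeta .$$

The support of $\chi\zeta$ has measure $O(V)$, and $\hat f\chi\in L^1$. The last integral therefore has modulus at most $1/4$ if $C_0$ is large. Both $\langle\hat\Delta,\chi\rangle$ and $\int_{\Gamma^c}|\Delta\phi|$ are $O(\varepsilon_0)$, so (7) follows for small $\varepsilon_0$. ∎

We now prove that, for $\Delta$ as in Lemma 9, each fixed large $K$ and every $r\ge C_0N^{1/n}$,

$$\int|\Delta(x)|^p\Big(\frac r{\langle x\rangle}\Big)^{\lambda_p}\langle x/r\rangle^{-K}dx\gtrsim\mu_N(r).\tag{8}$$

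### 3.1 The Estimate at One Scale for $p\in[2,\infty)$

Take $r_\perp=r$, so that $V=N/r^n\le C_0^{-n}$. Let $\psi=W^K\phi$. By (6), $\|\psi\|_1\lesssim N$. The Cauchy–Schwarz inequality also gives

$$\|\psi\|_1\lesssim r^{d/2}\|W^{K+d}\phi\|_2\lesssim(Nr)^{1/2}.$$

Thus $\|\psi\|_1\lesssim N\max\{1,N/r\}^{-1/2}$, and interpolation yields

$$\|\psi\|_{p'}^p\le\|\psi\|_1^{p-2}\|\psi\|_2^2\lesssim1/\mu_N(r).$$

Hölder's inequality in (7) proves (8).

### 3.2 The Estimate at One Scale for $p\in[1,2)$

Choose $r_\perp\in[1,r]$ with

$$r_\perp^{\,n-1}=\max\{1,C_0^nN/r\}.$$

For $n=1$ the right-hand side equals $1$, and we take $r_\perp=1$. Then $V\le C_0^{-n}$. With $\psi=W^{2K}\phi$, (6) gives

$$\|\langle x\rangle^{2/p-1}\psi\|_{p'}^p\le\|\langle x\rangle\psi\|_\infty^{2-p}\,\|\psi\|_2^{2(p-1)}\lesssim V^{p-1}.$$

By (7) and Hölder's inequality, for every unit vector $y$,

$$\int_\Gamma|\Delta|^p\langle x\rangle^{p-2}\langle x/r\rangle^{-K}\langle x_\perp/r_\perp\rangle^{-K}dx\gtrsim V^{1-p}.$$

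We average over $y$. The proportion of unit vectors with $|x_\perp|\le t$ is $O((t/|x'|)^{n-1})$. For $x\in\Gamma$ and $K\ge n$, the average of $\langle x_\perp/r_\perp\rangle^{-K}$ is therefore $O((r_\perp/\langle x\rangle)^{n-1})$. It follows that

$$\int|\Delta|^p\langle x\rangle^{p-d}\langle x/r\rangle^{-K}dx\gtrsim V^{1-p}r_\perp^{\,1-n}.$$

After multiplication by $r^{d-p}$, the right-hand side becomes $r^nN^{1-p}r_\perp^{(n-1)(p-2)}\asymp\mu_N(r)$. This proves (8).

### 3.3 Summation over Scales

*Proof of Theorem 1(ii).* If $\|\omega\Delta\|_p>\varepsilon_0$, the claim follows from $\mathcal E_N\le\mathcal E_1$. Otherwise (8) applies. For $K>\Lambda$ we have

$$\sum_r\omega(r)^p\Big(\frac r{\langle x\rangle}\Big)^{\lambda_p}\langle x/r\rangle^{-K}\lesssim\omega(\langle x\rangle)^p\lesssim\omega(x)^p.$$

Indeed, by (1) the terms are dominated by a geometric series for $r\ge\langle x\rangle$ because $\lambda>\lambda_p$, and for $r<\langle x\rangle$ because $K>\Lambda$. Multiply (8) by $\omega(r)^p$, sum over $r\ge C_0N^{1/n}$ and use (5). This gives $\|\omega\Delta\|_p^p\gtrsim\mathcal E_N^p$. ∎

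## 4. Approximation by Shallow Networks

Let $\omega$ be admissible, and write $X=W^{\ell,p}(\omega)$, $\mathcal Q=[-2,2]^n$ and $w_\theta=(1,\theta)$. For a finite signed measure $\nu$ on $\mathcal Q$, define the ridge integral

$$T_g\nu(x)=\int g(w_\theta\cdot x)\,d\nu(\theta).$$

Since $\int_{B_r}|g(w_\theta\cdot x)|^pdx\lesssim r^n\|g\|_p^p$, and likewise for derivatives, (2) implies

$$\|T_g\nu\|_X\lesssim\|g\|_{W^{\ell+1,1}}\,|\nu|(\mathcal Q).\tag{9}$$

On $B_1$ we used the embedding $W^{\ell+1,1}(\mathbb R)\subset W^{\ell,\infty}(\mathbb R)$. We first discretize $\nu$ for a fixed profile $g$. We then expand the target into ridge integrals whose profiles are networks.

### 4.1 Discretization of the Directions

**Proposition 10.** *For sufficiently large $k$, the following holds. For $g\in W^{k,1}(\mathbb R)$, $A\in C^k(\mathbb R^n)$ supported in $\mathcal Q$, and $M\in\mathbb N_0$, there is a measure $\nu_M$ with at most $M$ atoms such that*

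$$\|T_g(A\,d\theta-\nu_M)\|_X\lesssim\mathcal E_{M+1}\,\|g\|_{W^{k,1}}\|A\|_{C^k}.\tag{10}$$

*Proof.* Fix an integer $K\ge K_0$ and let $k\ge K+\ell+d+2$. Normalize both norms on the right to $1$. By (4) and (9), it suffices to consider $M=R^n$ with $R\in\mathbb N$, and to obtain error $O(\mathcal E_M)$ with $O(M)$ atoms. Write $\Delta=T_g(\nu_M-A\,d\theta)$ and $\delta(r)=\min\{1,r/R\}$.

*Case $p\ge2$.* Divide $\mathcal Q$ into $M$ congruent cubes $Q$, and each $Q$ into $K^n$ congruent subcubes. Shift the lower corners of the subcubes of $Q$ by one random vector, so that each resulting node is uniformly distributed in its subcube. Let $\Pi_Q$ be tensor-product Lagrange interpolation at these nodes. It reproduces polynomials of degree less than $K$, and its basis functions are uniformly bounded on $Q$.

Choose also a uniform point $\Theta_Q\in Q$, with all random choices independent. Define $\nu_M$ by

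$$\int h\,d\nu_M=\sum_Q\Big(\int_QA\,\Pi_Qh\,d\theta+|Q|\,A(\Theta_Q)(h-\Pi_Qh)(\Theta_Q)\Big).$$

Fix $x$ and $|\beta|\le\ell$, and let $h(\theta)=w_\theta^\beta g^{(|\beta|)}(w_\theta\cdot x)$. Then $\partial^\beta\Delta(x)$ is a sum of independent centered variables, one for each $Q$. By (R),

$$\mathbb E|\partial^\beta\Delta(x)|^p\lesssim(J_2/M)^{p/2}+M^{1-p}J_p,\qquad J_q=\sum_Q\mathbb E\int_Q|h-\Pi_Qh|^q.$$

Let

$$G(t)=\sup_{|t'-t|\le4\sqrt n}\ \sum_{j\le K+\ell}|g^{(j)}(t')|.$$

The one-dimensional Sobolev inequality gives $\|G\|_1+\|G\|_\infty\lesssim1$. The distribution of the nodes implies $J_q\lesssim\int_{\mathcal Q}|h|^q$. If $|x'|\le R$, then $w_\theta\cdot x$ varies by at most $4\sqrt n$ on $Q$, and Taylor's theorem gives

$$|(h-\Pi_Qh)(\theta)|\lesssim(\langle x'\rangle/R)^KG(w_\theta\cdot x)\qquad(\theta\in Q).$$

In particular, $|\partial^\beta\Delta|\lesssim R^{-K}$ on $B_1$. For all $x$ we obtain

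$$J_q\lesssim\delta(\langle x'\rangle)^{Kq}\int_{\mathcal Q}G(x_1+\theta\cdot x')^q\,d\theta .$$

The last integral is $O(\langle x'\rangle^{-1})$, and its integral over $x_1\in\mathbb R$ is $O(1)$. Therefore, with $t=\langle x'\rangle$,

$$\mathbb E\int_{\mathbb R}|\partial^\beta\Delta|^p\,dx_1\lesssim\delta(t)^{K}\big(M^{-p/2}t^{1-p/2}+M^{1-p}\big)\lesssim\delta(t)^{K}\,t^{-n}\mu_M(t).$$

Outside $B_1$ we have $\omega(x)\lesssim\omega(\langle x'\rangle)$. Integration in $x'$ and (5) give $\mathbb E\|\Delta\|_X^p\lesssim\mathcal E_M^p$, so a suitable realization exists.

*Case $p<2$.* Let $\nu_M$ have mass $R^{-n}A(j/R)$ at $j/R$, for $j\in\mathbb Z^n$. Differentiating $\Delta$ replaces $(g,A)$ by $(g^{(|\beta|)},w_\theta^\beta A)$, so the following estimates apply equally to $\partial^\beta\Delta$. By Poisson summation,

$$H(y):=\Big|\int e^{iy\cdot\theta}\,d(\nu_M-A\,d\theta)\Big|\lesssim\sum_{j\ne0}\langle y-2\pi Rj\rangle^{-K-d}.$$

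Thus $H\lesssim1$ everywhere, $H\lesssim R^{-K-d}$ for $|y|\le R$, and $H$ has integral $O(1)$ over each cube of side $2\pi R$. Consequently, for $r\ge1$,

$$\int_{|x'|\le r}H(\tau x')\,dx'\lesssim r^nM^{-1}\delta(r)^K\langle\tau\rangle^K.$$

The Fourier transform of $\Delta$ in $x_1$ has modulus $|\hat g(\tau)|H(\tau x')$, and $|\hat g(\tau)|\lesssim\langle\tau\rangle^{-K-2}$. Fourier inversion and Plancherel's theorem give, respectively,

$$\int_{B_r}|\Delta|\lesssim\frac{r^{n+1}}{M}\,\delta(r)^K,\qquad\int_{B_r}|\Delta|^2\lesssim\frac{r^n}{M}\,\delta(r)^K.$$

For $r\ge M$ we replace the first bound by the trivial estimate $\int_{B_r}|\Delta|\lesssim r^n\|g\|_1$. Hölder's inequality then yields

$$\int_{B_r}|\Delta|^p\le\Big(\int_{B_r}|\Delta|\Big)^{2-p}\Big(\int_{B_r}|\Delta|^2\Big)^{p-1}\lesssim\mu_M(r)\,\delta(r)^K.$$

Finally, $H(y)\lesssim(\langle y\rangle/R)^K$ implies $|\Delta|\lesssim R^{-K}$ on $B_1$. Summation over dyadic shells and (5) finish the proof. ∎

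### 4.2 From Ridge Integrals to Networks

Choose a smooth, even, $0$-homogeneous partition of unity $\vartheta_1,\dots,\vartheta_d$ on $\mathbb R^d\setminus\{0\}$, with $\vartheta_l$ supported in $\{|\xi|_\infty<2|\xi_l|\}$. For $f\in\mathscr S(\mathbb R^d)$, the substitution $\xi=\tau w_\theta$ gives

$$\int\hat f\,\vartheta_1e^{ix\cdot\xi}d\xi=\int_{\mathcal Q}\vartheta_1(w_\theta)\,g_\theta(w_\theta\cdot x)\,d\theta,\qquad g_\theta(t)=\int_{\mathbb R}|\tau|^n\hat f(\tau w_\theta)e^{i\tau t}d\tau .$$

We expand the real function $\vartheta_1(w_\theta)g_\theta\in L^2(\mathbb R)$ in the functions $\varphi(2^j\cdot-z)$. The coefficients are

$$A_{1,j,z}(\theta)=2\pi\,2^{jd}\,\vartheta_1(w_\theta)\int_{\mathbb R}|\tau|^n\hat\varphi(-\tau)\hat f(2^j\tau w_\theta)e^{iz\tau}d\tau.\tag{11}$$

Define $A_{l,j,z}$ and $T^{(l)}$ in the same way, with $x_l$ in the role of $x_1$. Differentiation in $\theta$ and integration by parts in $\tau$ give, for all fixed $k$ and $L$,

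$$\|A_{l,j,z}\|_{C^k}\lesssim\min\{2^{jd},2^{-jL}\}\langle z\rangle^{-L}.\tag{12}$$

Hence, with absolute and uniform convergence,

$$f=\sum_{l,j,z}T^{(l)}_{\varphi(2^j\cdot-z)}(A_{l,j,z}\,d\theta).\tag{13}$$

**Lemma 11 (Allocation of Neurons).** *Suppose that (4) holds with exponent $\alpha$, and that (10) holds for some $k>\ell$ with a norm $\|A\|_*$ in place of $\|A\|_{C^k}$. Let $\varrho$ have order $(k,\sigma)$ with $\sigma>\alpha$. If $f$ has the expansion (13), then*

$$E_N^\varrho(f)\lesssim\mathcal E_N\Big(\sum_{l,j,z}b_{l,j,z}^{1/(1+\alpha)}\Big)^{1+\alpha},\qquad b_{l,j,z}=2^{-j}\max\{1,2^{jk}\}\,\|A_{l,j,z}\|_*.$$

*Proof.* Assume that the right-hand side is finite. By telescoping, $\varphi=\sum_{q\ge0}g_q$, where $g_q$ is a univariate network with at most $2^{q+1}$ neurons and $\|g_q\|_{W^{k,1}}\lesssim2^{-q\sigma}$. Insert this in (13) to write $f=\sum_\iota f_\iota$ with $\iota=(l,j,z,q)$, omitting zero terms. Put $n_\iota=2^{q+1}$ and $b_\iota=2^{-q\sigma}b_{l,j,z}$.

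By (10), for each $M\ge0$ some network with at most $n_\iota M$ neurons approximates $f_\iota$ with error $O(b_\iota\mathcal E_{M+1})$. The case $M=0$ shows that the series converges absolutely in $X$. Set

$$S=\sum_\iota(b_\iota n_\iota^\alpha)^{\frac1{1+\alpha}},\qquad t_\iota=S^{-1}(b_\iota n_\iota^\alpha)^{\frac1{1+\alpha}},\qquad M_\iota=\lfloor t_\iota N/n_\iota\rfloor .$$

Since $\sum t_\iota=1$, these choices use at most $N$ neurons. By (4), the total error is bounded by a constant times

$$\sum_\iota b_\iota(n_\iota/t_\iota)^\alpha\,\mathcal E_N=S^{1+\alpha}\mathcal E_N .$$

The sum over $q$ in $S$ converges because $\sigma>\alpha$. ∎

*Proof of Theorem 1(iii).* Take $k$ from Proposition 10, and let $\varrho$ have order $(k,\sigma)$ with $\sigma>\alpha_0$. Since $d\ge2$, (12) gives $b_{l,j,z}\lesssim2^{-|j|}\langle z\rangle^{-L}$ for every $L$. Lemma 11 applies with $\alpha=\alpha_0$. ∎

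### 4.3 Approximation of Spectral Barron Functions

A Barron norm controls the densities $A_{l,j,z}$ only in $L^1$. We therefore need a discretization that works for arbitrary measures.

**Lemma 12 (Compression).** *Let $\nu$ be a finitely supported probability measure on $\mathcal Q$, and let $\Psi$ map $\mathcal Q$ into the unit ball of a Hilbert space. For $M\ge M_0(n,\ell)$ there is a probability measure $\nu_M$ on $\mathcal Q$ with at most $M$ atoms such that $\eta=\nu-\nu_M$ has the following properties:*

*(a) it annihilates all polynomials of degree at most $cM^{1/n}$, where $c=c(n)>0$;*

*(b) $|\int_H\theta^\beta d\eta|\lesssim M^{-\frac12-\frac1{2n}}$ for all half-spaces $H$ and all $|\beta|\le\ell$;*

*(c) $\|\int\Psi\,d\eta\|\lesssim M^{-1/2}$.*

*Proof.* We show how to remove a fixed fraction of the atoms of a measure with $m'>M$ atoms, by a change that satisfies (a)–(c) with $m'$ in place of $M$. Iteration and summation of geometric series then prove the lemma.

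Take the $m=\lfloor m'/2\rfloor$ lightest atoms $\theta_j$, whose masses satisfy $\nu_j\le1/m$. We seek $\eta=\sum_j\epsilon_j\nu_j\delta_{\theta_j}$ and impose three families of constraints in (LM).

First, we require that $\eta$ annihilate all monomials of degree at most $c(m')^{1/n}$. For small $c$, these are at most $m/64$ constraints with threshold $0$.

Second, the operator $U\epsilon=\sum_j\epsilon_j\nu_j\Psi(\theta_j)$ has squared Hilbert–Schmidt norm at most $1/m$. We require that $\epsilon$ be orthogonal to its first $\lfloor m/64\rfloor$ right singular vectors. Then $\|U\epsilon\|^2\le64m^{-2}|\epsilon|^2\le64/m$.

Third, let $\delta_i=C_12^{-i}m^{1-1/n}$. Let $\mathcal P_i$ be a maximal family of half-space subsets of the $m$ points whose pairwise symmetric differences have more than $\delta_i$ elements. We stop when $\delta_i<1$, so that the last family contains all half-space subsets. By (H), $|\mathcal P_i|\lesssim C_1^{-n}2^{in}m$. For $i\ge1$, each $P\in\mathcal P_i$ has a parent $P'\in\mathcal P_{i-1}$ with $|P\triangle P'|\le\delta_{i-1}$. For each $|\beta|\le\ell$ we use

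- the vectors $(\nu_j\theta_j^\beta\mathbf 1_P(\theta_j))_j$ for $P\in\mathcal P_0$, with threshold $0$;
- the vectors $(\nu_j\theta_j^\beta(\mathbf 1_P-\mathbf 1_{P'})(\theta_j))_j$ for $P\in\mathcal P_i$, $i\geq1$, with threshold $4\sqrt{2in}$.

For large $C_1$, this family contributes at most $m/32$ to the sum in (LM).

Thus (LM) applies. Summing along the chain of parents gives

$$\Big|\int_H\theta^\beta d\eta\Big|\lesssim\sum_{i\ge1}\sqrt i\;m^{-1}\delta_{i-1}^{1/2}\lesssim m^{-\frac12-\frac1{2n}}.$$

After replacing $\epsilon$ by $-\epsilon$ if necessary, at least $m/4$ entries equal $1$. Then $\nu-\eta$ is a probability measure with at least $m/4$ fewer atoms. ∎

**Proposition 13.** *With $p$, $\omega$ and $k$ as in Theorem 3, estimate (10) holds for all $A\in L^1(\mathcal Q)$, with $\|A\|_{L^1}$ in place of $\|A\|_{C^k}$.*

*Proof.* Here $\mathcal E_M\asymp M^{-\alpha}$. Normalize $\|g\|_{W^{k,1}}=1$, and let $K=\lfloor a\rfloor+1\ge0$ and $R=M^{1/n}$. By (9), we may assume that $M$ is large. For $q\in\{2,p\}$, $|\beta|\le\ell$ and $t\ge1$, the condition $up>n$ gives

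$$\int_{|x|>t}|\partial^\beta[g(w_\theta\cdot x)]|^q\langle x\rangle^{-up}dx\lesssim\int_{\mathbb R^n}(t+|x'|)^{-up}dx'\lesssim t^{\,n-up}.\tag{14}$$

With $q=p$, this shows that $\theta\mapsto g(w_\theta\cdot x)$ is continuous into $X$. After splitting $A$ into its positive and negative parts, we may therefore replace $A\,d\theta$ by a finitely supported probability measure $\nu$.

Apply Lemma 12, taking for $\Psi(\theta)$ a fixed multiple of $(\partial^\beta[g(w_\theta\cdot x)])_{|\beta|\le\ell}$ in $L^2(\{|x|>R\},\langle x\rangle^{-up}dx)$. Put $\Delta=T_g\eta$. By (c) and (14),

$$\int_{|x|>R}|\partial^\beta\Delta|^2\langle x\rangle^{-up}dx\lesssim M^{-1}R^{\,n-up}.\tag{15}$$

Next, fix $x$ and an interval $I$ of length $O(\langle x\rangle)$ containing all values $w_\theta\cdot x$. An absolutely continuous function $h$ on $I$ satisfies

$$h(w_\theta\cdot x)=h(\min I)+\int_Ih'(t)\,\mathbf 1_{\{w_\theta\cdot x>t\}}\,dt .$$

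Because $w_\theta$ is affine in $\theta$, these indicators describe half-spaces or are constant. Hence (a) and (b) give

$$\Big|\int w_\theta^\beta\,h(w_\theta\cdot x)\,d\eta\Big|\lesssim(MR)^{-1/2}\|h'\|_{L^1(I)}.$$

Take $h=g^{(|\beta|)}-P$, where $P$ is a polynomial of degree at most $cR-\ell$. By (a), the left-hand side equals $|\partial^\beta\Delta(x)|$. Choosing $P=0$, or choosing $P'$ by (J) and using $k=\ell+K+1$, we get

$$|\partial^\beta\Delta(x)|\lesssim(MR)^{-1/2}\min\{1,\langle x\rangle/R\}^K.\tag{16}$$

Since $K>a$, (16) bounds the contribution of $B_R$ to $\|\Delta\|_X^p$ by $O((MR)^{-p/2}R^{-ap})$. By (15) and (16), the exterior contributes at most a constant times

$$(MR)^{-(p-2)/2}M^{-1}R^{\,n-up}=(MR)^{-p/2}R^{-ap}=M^{-\alpha p}.\qquad∎$$

*Proof of Theorem 3.* The lower bound is Theorem 1(ii). For the upper bound, first let $f\in\mathscr S(\mathbb R^d)$ with $\|f\|_{\mathcal B_{s,v}}\le1$. Integrate by parts $v'\in\{0,v\}$ times in (11), integrate in $\theta$, and substitute $\xi=2^j\tau w_\theta$. This gives

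$$\|A_{l,j,z}\|_{L^1}\lesssim\langle z\rangle^{-v'}\sum_{|\gamma|\le v'}2^{j|\gamma|}\int_{|\xi|\asymp2^j}|\partial^\gamma\hat f|\,d\xi .$$

For low frequencies we use $v\ge2$, $d\ge2$ and the elementary inequality

$$\int_{|\xi|_\infty\le t}|h|\le\min\{2t\|\partial_1h\|_1,\ 4t^2\|\partial_1\partial_2h\|_1\}.$$

We obtain

$$\|A_{l,j,z}\|_{L^1}\lesssim\begin{cases}2^{-js}\min\{1,2^j/\langle z\rangle\}^{v},&j\ge0,\\ 2^{2j}\langle z\rangle^{-v},&j<0.\end{cases}$$

These bounds are summable, and $\mathscr S(\mathbb R^d)$ is dense in $\mathcal B_{s,v}$ by truncation and mollification of $\hat f$. The bounds and the expansion (13) therefore extend to the whole unit ball of $\mathcal B_{s,v}$.

Apply Lemma 11 with Proposition 13 and $\|\cdot\|_*=\|\cdot\|_{L^1}$. Since $v>1+\alpha$,

$$\sum_{l,j,z}b_{l,j,z}^{1/(1+\alpha)}\lesssim\sum_{j<0}2^{j/(1+\alpha)}+\sum_{j\ge0}2^{j}\,2^{j(k-1-s)/(1+\alpha)}.$$

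This is finite because $s>k+\alpha$. ∎

## References

A. Abdeljawad and T. Dittrich. Weighted Sobolev approximation rates for neural networks on unbounded domains. arXiv preprint, November 2024.

N. S. Bakhvalov. On the approximate calculation of multiple integrals, 1959. English translation: *J. Complexity* 31, 2015.

A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39, 1993.

J. Beck and W. W. L. Chen. Irregularities of point distribution relative to half-planes I. *Mathematika* 40, 1993.

E. J. Candès. Harmonic analysis of neural networks. *Appl. Comput. Harmon. Anal.* 6, 1999.

W. W. L. Chen and G. Travaglini. An $L^1$ estimate for half-space discrepancy. *Acta Arith.* 146, 2011.

R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

R. Eldan and O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.

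D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69, 1995.

S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.* 44, 2015. Theorem numbering as in arXiv:1203.5747.

L. Ma, J. W. Siegel and J. Xu. Uniform approximation rates and metric entropy of shallow neural networks. *Res. Math. Sci.* 9, 2022.

V. E. Maiorov. On best approximation by ridge functions. *J. Approx. Theory* 99, 1999.

T. Mao and J. Xu. Configuration-dependent lower bounds for approximation by shallow ReLU$^k$ networks on the sphere. arXiv:2510.04060, 2025.

J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.* 13, 1995.

J. Matoušek. *Geometric Discrepancy*. Springer, 1999.

Y. Meyer. *Wavelets and Operators*. Cambridge University Press, 1992.

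A. Neufeld and P. Schmocker. Universal approximation results for neural networks with non-polynomial activation function over non-compact domains. arXiv preprint, 2024.

T. D. H. van Nuland. Noncompact uniform universal approximation. *Neural Networks* 173, 2024.

H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.* 8, 1970.

K. F. Roth. On irregularities of distribution. *Mathematika* 1, 1954.

J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285, 2023.

J. W. Siegel and J. Xu. Approximation rates for neural networks with general activation functions. *Neural Networks* 128, 2020.

J. W. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.* 24, 2024.

M.-X. Wang and Y. Qu. Approximation capabilities of neural networks on unbounded domains. arXiv preprint, 2019.
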